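# Self-Correcting the Standard Binomial Sampler: When Two Calls Are Better Than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binomial samplers based on transformed rejection evaluate probabilities in floating-point arithmetic, so their output deviates from the intended distribution. Sarkar, Chakraborty and Meel bounded the statistical distance of their model of the standard sampler by $O(\beta\varepsilon n)$ plus a factorial-approximation term. Here $n$ is the number of trials, $\beta\ge 2\log_2 n$ is the precision, and $\varepsilon=2^{-\beta}$. We ask whether a user can reduce this error without changing the sampler or its precision. We consider that sampler with a hat of Hörmann's form that has constant slack, a factorial approximation accurate to $O(\beta\varepsilon)$, and large $n$. For $p$ bounded away from $0$ and $1$ and $\beta=\Theta(\log n)$, one call is at distance $\Omega(\beta\varepsilon n)$ from every Binomial distribution with $n$ trials. However, if the trials are split at a suitable random point and two calls are added, the leading rounding errors cancel. The sum is within $O(\beta\varepsilon\log n)$ of a Binomial distribution with parameter $p+O(\beta\varepsilon)$, and within $O(\beta\varepsilon\sqrt n)$ of the target. With $O(\log n)$ expected calls, the distance to the target is $O(\beta\varepsilon\log n)$ for every $p$. No statistical model of rounding errors is assumed.

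## 1 Introduction

A randomized algorithm is usually analyzed with ideal random variables and then run with a library sampler. The guarantee survives only if the sampler is close to the distribution it advertises. Sarkar, Chakraborty and Meel [14] proposed to account for this gap in statistical distance: each call reports a bound on its deviation, and the application adds the bounds.

They carried out this program for the transformed rejection sampler for the Binomial distribution $\mathsf b_{n,p}$, which they call $\mathsf{BinSamp}$. At precision $\beta\ge2\log_2 n$, with unit round-off $\varepsilon=2^{-\beta}$ and factorial-approximation error $\zeta$, their bound has order
$$\Delta:=\beta\varepsilon n+\zeta .$$
Under this accounting, every further call makes the guarantee worse. A user who needs more accuracy must raise the precision or replace the sampler.

We study a different possibility: *can the errors of several calls to an unmodified sampler be made to cancel?* The Binomial family offers a natural candidate, since $\mathsf b_{n,p}$ is the convolution of $\mathsf b_{m,p}$ and $\mathsf b_{n-m,p}$ for every $m$. Additive accounting gives the sum of two calls no better a bound than one call. We show that for a suitable random $m$, the sum is far more accurate.

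The table summarizes our results for large $n$, constant $p\in(0,1)$, $2\log_2n\le\beta=O(\log n)$ and $\zeta=O(\beta\varepsilon)$. The assumptions on the implementation are in Section 2.2.

| Calls to $\mathsf{BinSamp}$ | Distance to the nearest $\mathsf b_{n,p'}$ | Distance to $\mathsf b_{n,p}$ |
|---|---|---|
| one (Theorem 1) | $\Theta(\beta\varepsilon n)$ | $\Theta(\beta\varepsilon n)$ |
| two (Theorem 2) | $O(\beta\varepsilon\log n)$ | $O(\beta\varepsilon\sqrt n)$ |
| $O(\log n)$ expected (Theorem 3) | $O(\beta\varepsilon\log n)$ | $O(\beta\varepsilon\log n)$ |

The first row shows that the bound of [14] has the right order in this range, and that no better $\beta$-bit log-factorial routine can improve it. The second row is our main result. At $\beta=2\lceil\log_2n\rceil$, the second call reduces the distance from the Binomial family to the order of its square. The remaining distance to the target is within a factor $O(\beta)$ of the worst-case cost of merely rounding $p$ to $\beta$ bits.

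The cancellation comes from the structure of the errors. Each large error in a call depends on only one of three quantities: the number of trials, the number of successes, or the number of failures. After a random split, each of these is spread over a range of length $\Theta(n)$, even when the final output is known. The output itself varies by only $O(\sqrt n)$. All likely outputs therefore receive almost the same average error, and a common relative error disappears on normalization.

*Organisation.* Section 2 fixes the model, and Section 3 discusses earlier work. Section 4 describes the splitting procedure. Section 5 states and proves the main results. Section 6 treats the small values of $p$ that arise in DNF counting, and Section 7 discusses limitations. One technical proof is in the appendix.

## 2 Preliminaries

We write $q=1-p$ and $\mathsf b_{n,p}(k)=\binom nkp^kq^{n-k}$, and we drop $p$ when it is clear. The statistical distance between two distributions is $d_{TV}(\mathsf p,\mathsf q)=\frac12\|\mathsf p-\mathsf q\|_1$. The symbol $O_1(\eta)$ denotes a function of $k$ with $\ell_1$ norm $O(\eta)$. Convolution is denoted by $*$, and $\nabla f(k)=f(k+1)-f(k)$. Logarithms without a subscript are natural.

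Fix a constant $\gamma\in(0,1/3]$. Implied constants depend only on $\gamma$ and on the constant $C_0$ below. Throughout, we assume
$$n\ge n_0,\qquad \beta\ge2\log_2n,\qquad \Delta\le c_0, \tag{S}$$
where $n_0$ is a sufficiently large constant and $c_0>0$ is a sufficiently small one. Since $\beta2^{-\beta}$ decreases in $\beta$, condition (S) gives
$$(\beta\varepsilon n)^2=O(\beta\varepsilon\log n). \tag{1}$$

### 2.1 Floating-Point Arithmetic

A *float* is $0$ or a number $\pm i2^{e-\beta}$, with integers $e$ and $2^{\beta-1}\le i<2^\beta$. An interval $[2^{e-1},2^e)$ is a *binade*, and $\mathrm{ulp}(x)=2^{e-\beta}$ when $|x|$ lies in it. The operations $\oplus,\ominus,\otimes$ and division round to the nearest float, with ties to even. Their relative error is at most $\varepsilon$. We use the following elementary fact.

**(F)** If $\rho$ is a power of two, every multiple of $\rho$ of magnitude at most $2^\beta\rho$ is a float. Rounding any multiple of $\rho$ gives a multiple of $\rho$.

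### 2.2 The Standard Sampler

Hörmann's inverse function [8] is $S(u)+\nu$ for $|u|<1/2$, where
$$S(u)=\Big(\frac{2\lambda}{1/2-|u|}+\mu\Big)u,\qquad S'(u)=\frac{\lambda}{(1/2-|u|)^2}+\mu .$$
Let $\widetilde S$ and $\widetilde S'$ denote these formulas evaluated in floating point. For $\lambda,\mu>0$, both have relative error $O(\varepsilon)$. Write $L_j=\mathsf{LogFactorial}(j)$.

Algorithm 1 is the sampler of [14], with the range check, the discrete uniform variables and the left-to-right evaluation made explicit. Its input $p$ is a float.

> **Algorithm 1.** $\mathsf{BinSamp}(m,p)$
>
> 1. Initialize floats $\lambda,\mu,\nu,\alpha$. Set $P\gets\mathsf{Log}(p)$ and $Q\gets\mathsf{Log}(1\ominus p)$.
> 2. Draw $u\in(-\frac12,\frac12)$ and $v\in(0,1]$ independently and uniformly among the multiples of $\varepsilon$.
> 3. Set $k\gets\lfloor\widetilde S(u)\oplus\nu\rfloor$. If $k\notin[0,m]$, go to step 2.
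> 4. Set $T_1\gets L_m\ominus L_k$ and $T_2\gets T_1\ominus L_{m-k}$.
> 5. Set $T_3\gets T_2\oplus(k\otimes P)$ and $T\gets T_3\oplus((m-k)\otimes Q)$.
> 6. If $\mathsf{Log}(v)\le(T\oplus\mathsf{Log}(\widetilde S'(u)))\ominus\mathsf{Log}(\alpha)$, return $k$. Otherwise go to step 2.

We denote the output distribution by $\widetilde{\mathsf b}_{m,p}$. The error in the computed log-probability is
$$E_m(k)=T(k)-\log\mathsf b_{m,p}(k).$$
We make two assumptions, for a constant $C_0>1$.

**(A1)** The routines $\mathsf{Log}$ and $\mathsf{LogFactorial}$ are deterministic and return floats. For floats $x>0$ and integers $0\le j\le n$,
$$|\mathsf{Log}(x)-\log x|\le C_0\varepsilon(\beta+|\log x|),\qquad |L_j-\log j!|\le C_0\big(\beta\varepsilon(j+1)+\zeta\big).$$

**(A2)** In every call, with $\sigma=\sqrt{mpq}$, we have $\lambda,\mu\in[\sigma/C_0,C_0\sigma]$, $|\nu-mp|\le C_0\sigma$, $\alpha\le C_0$, and
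$$\mathsf b_{m,p}(\lfloor S(u)+\nu\rfloor)\,S'(u)\le(1-1/C_0)\,\alpha\qquad\text{for all real }|u|<\tfrac12 .$$

Assumption (A1) has the form of the bounds in [14] for the AGM logarithm and the Lanczos approximation. Within these bounds the errors may be adversarial. Assumption (A2) says that the hat has Hörmann's scaling and dominates the target with constant slack. Increasing any valid $\alpha$ by one percent provides such slack.

## 3 Related Work

The closest work is [14], whose $O(\Delta)$ bound is the best we know for this sampler. It allows more general inverse functions than we do, but it models their errors as uniformly distributed. It gives no lower bound and does not consider cancellation between calls. Loader [10] documented the inaccuracy of computing Binomial probabilities by subtracting log-factorials, and gave a more stable formula.

One can also avoid the problem by writing a different sampler. Exact Binomial samplers are known in discrete models [2, 4] and, recently, without loops in real arithmetic [5]. Saad and Lee [13] construct generators that exactly match a given finite-precision distribution function. Our question concerns an existing sampler whose code stays fixed. For Theorem 3 we borrow the digit-by-digit reduction to $p=1/2$ used in [4].

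Correcting a program through random self-reduction goes back to Blum, Luby and Rubinfeld [1]. Canonne, Gouleakis and Rubinfeld [3] introduced correctors for sampled distributions, and used convolution to improve nearly uniform distributions on finite groups. Sums of samples also appear in Gaussian sampling for cryptography [12], where the errors of the summands are added, and as a defence against floating-point attacks on differential privacy [7]. We know of no earlier result in which a random split cancels the rounding errors of a rejection sampler.

Comparing a computation with an exact one on perturbed input is Wilkinson's backward error analysis; see [6]. Our lower bound uses finite differences in the manner familiar from the study of integer points near curves [9].

## 4 Random Splitting as a Corrector

The procedure takes three precautions. It calls the sampler with a parameter of at least $1/2$. It keeps two intermediate quantities away from powers of two, where the spacing of floats changes. Finally, it draws the split point from a smooth distribution.

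Let $\bar p=p$ if $p\ge1/2$, and $\bar p=1\ominus p$ otherwise. Put $\bar q=1-\bar p$. Call $x_0\in\{0.34,0.35,\dots,0.66\}$ *safe* if the four numbers
$$\log_2(xn\bar p\log n),\qquad\log_2\big(xn\bar q\log(1/\bar q)\big),\qquad x\in\{x_0,1-x_0\},$$
are all at distance at least $0.04$ from the integers.

A safe point exists, even with margin $0.05$. Indeed, as $x$ ranges over $[1/3,2/3]$, $\log_2x$ ranges over an interval of length one. Each of the four conditions therefore excludes at most two intervals, of total length at most $0.1\cdot\frac23\log2<0.047$. These contain at most $6$ of the $33$ candidates. Because of the spare margin, a safe point can be found by computing the four numbers to three decimal places.

> **Algorithm 2.** $\mathsf{SplitSamp}(n,p)$
>
> 1. Choose a safe $x_0$ deterministically, and draw $u_1,u_2,u_3$ independently and uniformly from $(-\frac12,\frac12)$.
> 2. Set $X\gets x_0+(u_1+u_2+u_3)/250$ and $M\gets\lfloor nX\rfloor$.
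> 3. Set $K\gets\mathsf{BinSamp}(M,\bar p)+\mathsf{BinSamp}(n-M,\bar p)$, using independent calls.
> 4. Return $K$ if $p\ge1/2$, and $n-K$ otherwise.

We denote the output distribution by $\mathsf s_{n,p}$. Both calls use between $n/3$ and $2n/3$ trials. The density $W$ of $X$ is a quadratic spline supported in $[1/3,2/3]$. In particular, $W$ and $W'$ are bounded and $W'$ is Lipschitz, with absolute constants. Hence
$$w(m):=\Pr(M=m)=\tfrac1nW(m/n)+O(n^{-2}). \tag{2}$$

Steps 1 and 2 may themselves use $\beta$-bit uniform variables and arithmetic. Under the natural coupling, this moves $nX$ by $O(\varepsilon n)=O(1/n)$. It therefore changes each $w(m)$ by $O(n^{-2})$ and preserves (2).

## 5 Analysis of the Split Sampler

### 5.1 Our Findings

All results assume (S), (A1) and (A2).

**Theorem 1 (one call).** *Let $p$ be a float with $npq\ge1$. Then $d_{TV}(\widetilde{\mathsf b}_{n,p},\mathsf b_{n,p})=O(\Delta)$. If moreover $n^{\gamma-1}\le p\le1-\gamma$ and $\beta\le\gamma^{-1}\log_2n$, then*
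$$\inf_{p'\in[0,1]}d_{TV}(\widetilde{\mathsf b}_{n,p},\mathsf b_{n,p'})=\Omega(\beta\varepsilon n).$$

**Theorem 2 (two calls).** *Let $p\in[\gamma,1-\gamma]$ be a float. There is a real $p'=p+O(\Delta/n)$ such that*
$$d_{TV}(\mathsf s_{n,p},\mathsf b_{n,p'})=O(\Delta/n+\Delta^2).$$
*Consequently, $d_{TV}(\mathsf s_{n,p},\mathsf b_{n,p})=O(\Delta/\sqrt n+\Delta^2)$.*

**Theorem 3 (logarithmically many calls).** *Let $p\in[0,1]$ be any real number, given by its binary digits. One can sample within statistical distance $O((\beta\varepsilon+\zeta)\log n)$ of $\mathsf b_{n,p}$ using $O(\log n)$ expected calls to $\mathsf{BinSamp}$ and $O(\log n)$ expected further operations at precision $\beta$.*

The table in Section 1 follows from these theorems and (1).

The factor $\sqrt n$ in Theorem 2 is unavoidable for a sampler that sees a real parameter only after rounding. Two reals in $[\gamma,1-\gamma]$ that round to the same float can differ by $\Omega(\varepsilon)$. Their Binomial distributions are then $\Omega(\varepsilon\sqrt n)$ apart, because the derivative of $\sum_{i\ge k}\mathsf b_{n,p}(i)$ in $p$ is $n\mathsf b_{n-1,p}(k-1)=\Omega(\sqrt n)$ near the mean.

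We now state the supporting lemmas.

*The distribution of one call.* The first lemma separates the error $E_m$ in the rejection ratio from the error in the inverse transform. The latter only moves the boundaries between adjacent outputs, so it appears as a discrete derivative.

**Lemma 1.** *Let $n/3\le m\le n$ and $\sigma^2=mpq\ge1/3$, and put $z_k=(k-mp)/\sigma$. Then $E_m(k)=O(\Delta)$ for $0\le k\le m$, and*
$$\widetilde{\mathsf b}_m=Z_m^{-1}e^{T}\ell_m+O_1(\beta\varepsilon),\qquad \ell_m=1-\nabla g+\nabla t_m . \tag{3}$$
*Here $Z_m=1+O(\Delta)$, the function $g=O(\varepsilon n)$ does not depend on $m$, and $t_m(k)=O(\varepsilon\sigma(1+z_k^2))$. Moreover, $\|\mathsf b_m(\ell_m-1)\|_1=O(\varepsilon n)$, and for some $c_m=O(\Delta)$,*
$$\widetilde{\mathsf b}_m=\mathsf b_m\cdot(1+c_m+E_m-\nabla g+\nabla t_m)+O_1(\beta\varepsilon+\Delta^2). \tag{4}$$

*The structure of the errors.* We say that one of the two calls in Algorithm 2 is *$\eta$-separable* if there are numbers $e_m$ and functions $f,f^*$ on $\{0,\dots,n\}$, all of size $O(\Delta)$, such that
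$$\sum_k\mathsf b_{m,\bar p}(k)\,\big|E_m(k)-e_m-f(k)-f^*(m-k)\big|\le\eta$$
for every number of trials $m$ that this call can receive. The functions $f$ and $f^*$ may not depend on $m$.

**Lemma 2.** *If $\bar q\ge\gamma/2$, both calls are $O(\Delta/n)$-separable.*

*The effect of the split.* The next lemma concerns ideal Binomial variables. It says that any bounded function of the first summand becomes almost linear when conditioned on the sum.

**Lemma 3.** *Let $p\ge\gamma/2$, and let $M$ satisfy (2). Given $M$, let $A\sim\mathsf b_{M,p}$ and $A'\sim\mathsf b_{n-M,p}$ be independent. For every $f$ with $|f|\le1$, there are $c=O(1)$ and $\theta=O(1/n)$ such that*
$$\mathbb E\big[f(A)\mathbf 1\{A+A'=k\}\big]=\mathsf b_{n,p}(k)\big(c+\theta(k-np)\big)+O_1(1/n).$$

**Lemma 4.** *Suppose that $n\bar p\bar q\ge1$ and both calls are $\eta$-separable. Suppose also that either $\bar q\ge\gamma/2$, or $f^*=0$ for both calls. Then, for some $\theta=O(\Delta/n)$, the sum $K$ in Algorithm 2 satisfies*
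$$\Pr(K=k)=\mathsf b_{n,\bar p}(k)\big(1+\theta(k-n\bar p)\big)+O_1(\eta+\Delta/n+\Delta^2).$$

*The obstruction for one call.* The computed value $T_2$ lies on a lattice of spacing about $\varepsilon n\log n$. The last lemma shows that the true log-binomial coefficients cannot stay close to that lattice, even after an affine correction.

**Lemma 5.** *Assume the hypotheses of the lower bound in Theorem 1. Let $\sigma^2=npq$, $J=\mathbb Z\cap[np-\sigma,np+\sigma]$ and $\rho=\Theta(\varepsilon n\log n)$. Put $F(x)=\log\Gamma(x+1)+\log\Gamma(n-x+1)$. Uniformly over affine functions $\psi$,*
$$\sum_{k\in J}\operatorname{dist}\big(F(k)+\psi(k),\rho\mathbb Z\big)=\Omega(\rho\sigma).$$

### 5.2 Detailed Technical Analysis

We first derive the theorems from the lemmas.

*Proof of Theorem 1.* The upper bound follows from (4).

For the lower bound, let $d=d_{TV}(\widetilde{\mathsf b}_{n,p},\mathsf b_{n,p'})$. By continuity we may assume $0<p'<1$. Put $\pi(k)=e^{T(k)}/Z_n$. Lemma 1 gives $\|\pi-\widetilde{\mathsf b}_{n,p}\|_1=O(\varepsilon n)$. By Stirling's formula, $\pi(k)=\Theta(1/\sigma)$ on $J$. Since $\min(1,|\log x|)\le2|1-x|$ for $x>0$,
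$$\sum_{k\in J}\min\Big(1,\Big|\log\frac{\pi(k)}{\mathsf b_{n,p'}(k)}\Big|\Big)=O\big(\sigma(d+\varepsilon n)\big). \tag{5}$$

On $J$, all four operations in step 5 of Algorithm 1 have results of size $O(n)$. Hence $T=T_2+kP+(n-k)Q+O(\varepsilon n)$. It follows that, for an affine function $\psi$,
$$\log\frac{\pi(k)}{\mathsf b_{n,p'}(k)}=T_2(k)+F(k)+\psi(k)+O(\varepsilon n).$$

On $J$, the floats $T_1$ and $L_{n-k}$ both exceed $\frac\gamma2n\log n$. They are therefore multiples of $\rho=\mathrm{ulp}(\frac\gamma2n\log n)\le1$, and by (F) so is $T_2$. Lemma 5 shows that the left side of (5) is at least $\Omega(\rho\sigma)-O(\varepsilon n\sigma)$. Thus
$$d\ge\Omega(\varepsilon n\log n)-O(\varepsilon n).$$
This is $\Omega(\beta\varepsilon n)$, because $n$ is large and $\beta=O(\log n)$. ∎

*Proof of Theorem 2.* By Lemma 2, we can apply Lemma 4 with $\eta=O(\Delta/n)$. With the resulting $\theta$, define $p''$ by $p''/(1-p'')=e^\theta\bar p/\bar q$. Then $\mathsf b_{n,p''}(k)$ is proportional to $\mathsf b_{n,\bar p}(k)e^{\theta(k-n\bar p)}$. The exponent is $O(\Delta)$ for all $0\le k\le n$, so
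$$\mathsf b_{n,p''}(k)=\mathsf b_{n,\bar p}(k)\big(1+\theta(k-n\bar p)\big)+O_1(\theta^2n).$$
Hence the distribution of $K$ is within $O(\Delta/n+\Delta^2)$ of $\mathsf b_{n,p''}$, and $p''=\bar p+O(\Delta/n)$.

Take $p'=p''$ if $p\ge1/2$. Otherwise take $p'=1-p''$, and note that $|\bar p-(1-p)|\le\varepsilon\le\Delta/n$. The second assertion follows from $\|\partial_p\mathsf b_{n,p}\|_1\le\sqrt{n/(pq)}$. ∎

*Proof of Theorem 3.* Define $\mathsf{Fair}(N)$ for $N\le n$ as follows. If $N<n_0$, add $N$ fair bits. Otherwise, draw $K\gets\mathsf{SplitSamp}(N,1/2)$ and return $K$ or $N-K$ with equal probability.

The reflection $k\mapsto N-k$ fixes $\mathsf b_{N,1/2}$ and negates the linear term in Lemma 4. So, by Lemmas 2 and 4, $\mathsf{Fair}(N)$ is within
$$\eta(N)=O\big(\beta\varepsilon+\zeta+(\beta\varepsilon N)^2\big)$$
of $\mathsf b_{N,1/2}$.

Start with $N=n$ and a counter equal to zero. While $N>0$, draw $H\gets\mathsf{Fair}(N)$ and read the next binary digit of $p$. If the digit is $1$, add $H$ to the counter and set $N\gets N-H$. If it is $0$, set $N\gets H$. Return the counter.

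With exact draws, this procedure counts how many of $n$ independent uniform reals lie below $p$, by comparing them with $p$ one digit at a time. Its output then has distribution $\mathsf b_{n,p}$, and the value $N_i$ after $i$ rounds has distribution $\mathsf b_{n,2^{-i}}$. Couple the actual and exact procedures optimally in each round until they first differ. The probability that they ever differ is at most
$$\sum_{i\ge0}\mathbb E\big[\eta(N_i)\mathbf 1\{N_i\ge1\}\big]=O\big((\beta\varepsilon+\zeta)\log n+(\beta\varepsilon n)^2\big).$$
Here we used $\sum_i\Pr(N_i\ge1)=O(\log n)$ and $\sum_i\mathbb EN_i^2=O(n^2)$. The stated bound follows from (1).

Finally, $\mathsf{Fair}(N)$ has mean exactly $N/2$. The actual procedure therefore also satisfies $\mathbb EN_i=n2^{-i}$, and it runs for $O(\log n)$ rounds in expectation. ∎

#### Separating the Rounding Errors

The errors of $L_m$, $L_k$, $L_{m-k}$ and the two products each depend on one variable. The difficulty lies in the additions and subtractions, whose errors can depend on both operands.

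*Proof of Lemma 2.* Write $p,q$ for $\bar p,\bar q$, and put $j=m-k$. Fix one of the two calls, and let $x=x_0$ or $x=1-x_0$ accordingly. Then $|m/n-x|\le0.006+o(1)$, so $|\log_2(m/(xn))|<0.03$. By safety, each of $mp\log n$ and $mq\log(1/q)$ stays in one binade as $m$ varies, at least a factor $2^{0.01}$ from its ends.

Suppose first that $|k-mp|\le n^{2/3}$. Uniformly in this range,
$$L_m\sim m\log n,\quad L_k\sim mp\log n,\quad L_j\sim mq\log n,\quad\log\mathsf b_m(k)=O(n^{1/3}).$$

*The value $T_1$ is computed exactly.* Let $L_k\in[2^{e-1},2^e)$. Both $L_m$ and $L_k$ are multiples of $2^{e-\beta}$. Since $q\le p$, safety gives $0\le L_m-L_k\le(1+o(1))L_k<2^e$. Fact (F) applies.

*The value $T_2$ is computed exactly.* Its operands are floats of size $\Omega(n\log n)$. Their difference is $\log\binom mk+O(\Delta)=O(n)$, so (F) applies again. Moreover, $T_2$ is a multiple of a power of two of size $\Omega(\varepsilon n\log n)$.

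*The rounding error in $T_3$ depends only on $k$.* The number being rounded is
$$T_2+(k\otimes P)=\log\mathsf b_m(k)+j\log(1/q)+O(\Delta)\sim mq\log(1/q).$$
It lies in a binade that depends on neither $m$ nor $k$. The spacing of floats in that binade is some $\rho=O(\varepsilon n)$. Let $R$ denote rounding to the nearest multiple of $\rho$, with ties to even multiples. This map commutes with translation by multiples of $2\rho$, and $T_2$ is such a multiple for large $n$. Hence $T_3=T_2+R(k\otimes P)$.

*The last rounding error is small.* The number being rounded is $\log\mathsf b_m(k)+O(\Delta)$, so the error is $O(\varepsilon(1+|\log\mathsf b_m(k)|))$.

Now set $e_m=L_m-\log m!$ and, for $0\le k,j\le n$,
$$f(k)=\log k!-L_k+R(k\otimes P)-k\log p,\qquad f^*(j)=\log j!-L_j+(j\otimes Q)-j\log q .$$
All three are $O(\Delta)$. In the range considered, $E_m(k)-e_m-f(k)-f^*(j)$ is exactly the last rounding error. Its contribution to the sum defining separability is $O(\varepsilon\log n)$, because the entropy of $\mathsf b_m$ is at most $\log(m+1)$.

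Outside this range the same difference is $O(\Delta)$. By Hoeffding's inequality, those $k$ have total probability at most $2e^{-2n^{1/3}}$. Both contributions are $O(\Delta/n)$. ∎

#### Averaging over the Split

*Proof of Lemma 3.* The sum $A+A'$ has distribution $\mathsf b_{n,p}$ and is independent of $M$. Thus, for $0\le a\le k$,
$$\Pr(A=a\mid A+A'=k)=\sum_mw(m)\frac{\binom ma\binom{n-m}{k-a}}{\binom nk}=\frac{n+1}{k+1}\,\mathbb E\,w(Y),$$
where $Y$ is the $(a+1)$-th smallest element of a uniformly random $(k+1)$-subset of $\{0,\dots,n\}$. The standard moments of this order statistic are
$$\mathbb EY=\frac{(a+1)(n+2)}{k+2}-1,\qquad\operatorname{Var}Y=\frac{(a+1)(k+1-a)(n+2)(n-k)}{(k+2)^2(k+3)} .$$

Let $k\ge\gamma n/4$. Then $Y/n$ has mean $a/k+O(1/n)$ and variance $O(1/n)$. Since $W'$ is bounded and Lipschitz, $\mathbb EW(Y/n)=W(a/k)+O(1/n)$. By (2),
$$\Pr(A=a\mid A+A'=k)=\tfrac1kW(a/k)+O(n^{-2}).$$
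This also holds for $k<a\le n$, where both the probability and $W(a/k)$ vanish. Therefore
$$\mathbb E[f(A)\mid A+A'=k]=\Phi(k)+O(1/n),\qquad\Phi(x):=\frac1x\sum_{a=0}^nf(a)W(a/x).$$

For real $x\ge\gamma n/4$, we have $\Phi=O(1)$ and $\Phi'=O(1/n)$, and $\Phi'$ has Lipschitz constant $O(n^{-2})$. With $c=\Phi(np)$ and $\theta=\Phi'(np)$, it follows that
$$\Phi(k)=c+\theta(k-np)+O\big((k-np)^2/n^2\big).$$
The remainder has mean $O(1/n)$ under $\mathsf b_{n,p}$. The values $k<\gamma n/4$ have exponentially small total probability, and on them both the conditional expectation and $c+\theta(k-np)$ are $O(1)$. ∎

*Proof of Lemma 4.* Write $p,q$ for $\bar p,\bar q$, and put $D_m=\widetilde{\mathsf b}_m-\mathsf b_m$. By Lemma 1, $\|D_m\|_1=O(\Delta)$. Given $M=m$, the distribution of $K$ is therefore
$$\mathsf b_n+D_m*\mathsf b_{n-m}+\mathsf b_m*D_{n-m}+O_1(\Delta^2).$$
The two middle terms are handled in the same way, since $n-M$ satisfies (2) with $W(1-\cdot)$ in place of $W$. By (4) and separability,
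$$D_m(k)=\mathsf b_m(k)\big[c_m+e_m+(f-\nabla g)(k)+f^*(m-k)+\nabla t_m(k)\big]+O_1(\eta+\beta\varepsilon+\Delta^2).$$
We convolve each term with $\mathsf b_{n-m}$ and average over $m$.

The term $c_m+e_m$ gives a constant multiple of $\mathsf b_n$.

The function $f-\nabla g$ is $O(\Delta)$ and does not depend on $m$. By Lemma 3, it gives $\mathsf b_n$ times an affine function of slope $O(\Delta/n)$, up to $O_1(\Delta/n)$. If $f^*\ne0$, then $q\ge\gamma/2$, and the same conclusion holds for $f^*$ after exchanging successes and failures.

For the last term, extend $\mathsf b_m$ and $t_m$ by zero and use the identities
$$\mathsf b_m\nabla t_m=\nabla(\mathsf b_mt_m)-t_m(\cdot+1)\nabla\mathsf b_m,\qquad\nabla\mathsf b_m(k)=\mathsf b_{m+1}(k+1)\,\frac{(m+1)p-(k+1)}{(m+1)pq}.$$
The standard deviations of both calls are $\Theta(\sigma)$, where $\sigma^2=npq\ge1$, and their standardized fourth moments are bounded. The second identity and the bound on $t_m$ then give
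$$\|t_m(\cdot+1)\nabla\mathsf b_m\|_1=O(\varepsilon),\qquad\|\nabla\mathsf b_{n-m}\|_1=O(1/\sigma),\qquad\|\mathsf b_mt_m\|_1=O(\varepsilon\sigma).$$
Since $\nabla(\mathsf b_mt_m)*\mathsf b_{n-m}=(\mathsf b_mt_m)*\nabla\mathsf b_{n-m}$, the whole term contributes $O_1(\varepsilon)$.

Collecting terms and using $\beta\varepsilon\le\Delta/n$, we obtain
$$\Pr(K=k)=\mathsf b_n(k)\big(1+c+\theta(k-np)\big)+O_1(\eta+\Delta/n+\Delta^2)$$
with $\theta=O(\Delta/n)$. Summing over $k$ shows that $c=O(\eta+\Delta/n+\Delta^2)$. ∎

#### The Lattice Obstruction

*Proof of Lemma 5.* Put $\varphi=(F+\psi)/\rho$. For even $r\ge2$,
$$F^{(r)}(x)=(r-1)!\sum_{i\ge1}\big((x+i)^{-r}+(n-x+i)^{-r}\big).$$
Let $a_r=F^{(r)}(np)/\rho$. For each fixed even $r$ we have $a_r=\Theta(\sigma^{2-2r}/\rho)$, and $\varphi^{(r)}=(1+o(1))a_r$ on $[np-\sigma,np+\sigma]$.

Let $r\ge2$ be the least even integer with $a_r\le1/4$. Since $\sigma^2\ge\gamma n^\gamma$ and $1/\rho\le n^{1/\gamma}$, we have $r=O(1)$.

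We claim that $a_r\sigma^r=\Omega(1)$. If $r=2$, this quantity is $\Theta(1/\rho)$. If $r\ge4$, minimality gives $a_r=\Theta(a_{r-2}\sigma^{-4})=\Omega(\sigma^{-4})$, and the claim follows.

Let $h$ be the largest integer with $1\le h\le\sigma/r$ and $a_rh^r\le1/4$. Either $h=\lfloor\sigma/r\rfloor$, or $a_r(2h)^r>1/4$. In both cases $a_rh^r=\Omega(1)$. For every integer $k\in[np-\sigma,np]$, the mean value theorem for finite differences gives
$$\sum_{i=0}^r(-1)^{r-i}\binom ri\varphi(k+ih)=(1+o(1))\,a_rh^r .$$
The right side is at distance $\Omega(1)$ from $\mathbb Z$. The coefficients on the left are integers, so
$$\sum_{i=0}^r\binom ri\operatorname{dist}(\varphi(k+ih),\mathbb Z)=\Omega(1).$$
All the points $k+ih$ lie in $J$. Summing over $k$ yields $2^r\sum_{k\in J}\operatorname{dist}(\varphi(k),\mathbb Z)=\Omega(\sigma)$. ∎

## 6 Case Study: DNF Counting

For each clause of a DNF formula, the counter APSEst [11] draws from $\mathsf b_{n,p}$. Here $n$ is the number of solutions of the clause, and $p$ is a power of $1/2$. The variant in [14] charges each call $\Theta(\beta\varepsilon n+\zeta)$ against an error budget.

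In this application $n$ can be exponential in the number of variables, while $np$, the expected number of solutions to be stored, is small. Theorem 2 does not cover such $p$. Nevertheless, two calls replace $n$ by $np+\log n$ in the charge.

**Theorem 4.** *Assume (S), (A1) and (A2). If $p\le1/2$ is a multiple of $\varepsilon$ and $npq\ge1$, then*
$$d_{TV}(\mathsf s_{n,p},\mathsf b_{n,p})=O\big(\beta\varepsilon(np+\log n)+\zeta\big).$$

*Proof.* Here $\bar p=1-p$ exactly. Under $\mathsf b_{m,\bar p}$, the number $j=m-k$ has mean at most $np$.

We have $\log(m!/k!)\le j\log n$, $\log j!\le j\log n$, $k|\log\bar p|\le2np$ and $|\log p|\le\log n$. Hence $T_1,T_2,T_3$ and $T$ are all $O(j\log n+np)$, and their four rounding errors total $O(\varepsilon(j\log n+np))$. By (A1), the errors of $L_j$ and $j\otimes Q$ total $O(\beta\varepsilon(j+1)+\zeta)$. The remaining errors are
$$e_m=L_m-\log m!,\qquad f(k)=\log k!-L_k+(k\otimes P)-k\log\bar p,$$
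both of size $O(\Delta)$. Both calls are therefore $O(\beta\varepsilon np+\zeta)$-separable with $f^*=0$.

Apply Lemma 4. Its linear term has $\ell_1$ norm at most $|\theta|\sqrt{np}=O(\beta\varepsilon np+\zeta)$. By (1), $\Delta/n+\Delta^2=O(\beta\varepsilon\log n+\zeta)$. ∎

The precision prescribed in [14] includes $\beta\ge-\log_2p$, so the counter's $p$ is always a multiple of $\varepsilon$. Each call that meets the hypotheses of Theorem 4 can be replaced by $\mathsf{SplitSamp}$ and charged the smaller amount. Other calls, and the rest of the counter, are unchanged.

For example, take $\beta=2\lceil\log_2n\rceil$, $\zeta=O(\beta\varepsilon)$ and $2\le np\le(\log n)^{O(1)}$. The charge then falls from $\Theta(\log n/n)$ to $(\log n)^{O(1)}/n^2$.

## 7 Conclusion

Under our assumptions, for constant $p$ and logarithmic precision, the error of one call to the standard Binomial sampler grows linearly in $n$ when measured in units of $\beta\varepsilon$. A better log-factorial routine at the same precision cannot remove this growth, but the caller can. A random split turns the leading rounding errors into a small perturbation of $p$. Reflection at $p=1/2$ cancels that perturbation as well.

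*Limitations and Future Work.* Our bounds are asymptotic. The constants and the threshold $n_0$ are not optimized and may be large, and we report no experiments. Explicit constants would be needed before the bounds could be used in a numerical error budget.

The theorems concern Algorithm 1 with the stated order of operations. Implementations that add a squeeze step, normalize at the mode, or internally replace $p$ by $1-p$ need their own versions of Lemmas 1 and 2. The averaging argument of Lemma 3 does not depend on the implementation.

We do not know whether a constant number of calls can achieve the bound of Theorem 3 for every $p$. The Poisson and Gamma families are also closed under convolution, and it would be interesting to know whether their samplers correct themselves in the same way.

## Appendix A: Extended Proofs

### Proof of Lemma 1

**The log-probability.** Since $mpq\ge1/3$, both $|\log p|$ and $|\log q|$ are $O(\log n)$. By (A1), the three log-factorials and the unrounded products $kP$ and $(m-k)Q$ have error $O(\Delta)$. The six operations in steps 4 and 5 have results of size $O(n\log n)$. Hence $E_m=O(\Delta)$.

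**The hat.** Put $s=1/2-|u|$. If $|u|\ge1/4$, then $|S(u)|\ge\lambda/(2s)$. Otherwise $1/s\le4$. Also, $|S''|=2\lambda/s^3$ for $u\ne0$. These facts give
$$S'=O(\sigma+S^2/\sigma),\qquad\Big|\frac{d\log S'}{dS}\Big|=\frac{|S''|}{S'^2}\le\frac{2s}\lambda=O(1). \tag{6}$$
The function $S$ is an increasing bijection onto $\mathbb R$. Integrating the inequality in (A2) over $u$ shows that $\alpha\ge1$.

**The acceptance probability.** Let $\kappa(u)=\lfloor\widetilde S(u)\oplus\nu\rfloor$, and suppose that $k=\kappa(u)\in[0,m]$. Then $S(u)=O(n)$ and $\log S'(u)=O(\log n)$. Put
$$y=T(k)+\log S'(u)-\log\alpha .$$

Choose a real $u'$ with $S(u')+\nu=\widetilde S(u)\oplus\nu$. Then $S(u')-S(u)=O(\varepsilon n)$. Applying (A2) at $u'$ and using (6), we get $y\le\log(1-1/C_0)+O(\Delta)$. Thus $y\le0$ when $c_0$ is small.

The right side of the test in step 6 is $y+O(\varepsilon(\beta+|y|))$, and its left side is $\log v+O(\beta\varepsilon)$. If $y\ge-2\beta$, the acceptance probability is therefore $e^y+O(\beta\varepsilon)$. If $y<-2\beta$, the test always fails and $e^y\le\varepsilon$, so the same formula holds.

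Define
$$\ell_m(k)=\sum_{u:\,\kappa(u)=k}\varepsilon S'(u),$$
where $u$ ranges over the grid in step 2. Each grid point has probability $\varepsilon/(1-\varepsilon)$. The probability that one iteration returns $k$ is then
$$\frac{e^{T(k)}\ell_m(k)}{(1-\varepsilon)\alpha}+O_1(\beta\varepsilon). \tag{7}$$

**The boundaries between outputs.** Every integer $1\le k\le n+1$ is a float. Let $g(k)\le\varepsilon k$ be half the gap between $k$ and the preceding float, and let $g(0)=0$. For $0\le k\le m+1$, put
$$x_k=k-g(k)-\nu=O(\sigma(1+|z_k|)).$$
Then $\kappa(u)\ge k$ if $\widetilde S(u)>x_k$, and $\kappa(u)<k$ if $\widetilde S(u)<x_k$.

Fix $0\le k<k'\le m+1$. Since $\widetilde S=S(1+O(\varepsilon))$, the set $\{u:k\le\kappa(u)<k'\}$ is sandwiched between the sets of grid points in the $S$-preimages of two intervals. The endpoints of both intervals are $x_k+O(\varepsilon|x_k|)$ and $x_{k'}+O(\varepsilon|x_{k'}|)$.

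The positive function $S'$ first decreases and then increases. On any interval, its Riemann sum with step $\varepsilon$ therefore differs from its integral by $O(\varepsilon)$ times the larger endpoint value. With (6), this yields
$$\sum_{i=k}^{k'-1}\ell_m(i)=x_{k'}-x_k+O\big(\varepsilon\sigma(1+z_k^2+z_{k'}^2)\big). \tag{8}$$

Define $t_m$ on $\{0,\dots,m+1\}$ by $t_m(\lfloor mp\rfloor)=0$ and $\nabla t_m(k)=\ell_m(k)-(x_{k+1}-x_k)$. Then $\ell_m=1-\nabla g+\nabla t_m$. Applying (8) with one endpoint at $\lfloor mp\rfloor$ gives $t_m(k)=O(\varepsilon\sigma(1+z_k^2))$.

**Normalization.** The bounds on $g$ and $t_m$ give $\|\mathsf b_m(\ell_m-1)\|_1=O(\varepsilon n)$. Hence
$$Z_m:=\sum_ke^{T(k)}\ell_m(k)=1+O(\Delta).$$
Since $\alpha=\Theta(1)$, normalizing (7) proves (3).

Finally, with $c_m=1-Z_m$, we have $Z_m^{-1}e^{E_m}=1+c_m+E_m+O(\Delta^2)$ uniformly in $k$. Multiply this by $\mathsf b_m\ell_m$. The cross terms involving $\ell_m-1$ have norm $O(\Delta\varepsilon n)=O(\Delta^2)$, which proves (4). ∎
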